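\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\by}{\bm y}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\bh}{\bm h}
\newcommand{\brho}{\bm\rho}
\newcommand{\Ncoh}{N_{\rm coh}}
\newcommand{\Pd}{P_{\rm diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{The limits of fast signal recovery from\\ an arbitrary set of cross correlations}
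\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many point sources can be located quickly from any prescribed set of cross correlations, when the measurement matrix is Gaussian. The measured pairs form a graph on the sensors, with components of sizes $s_1,s_2,\dots$. For $M$ sources of comparable strength in a window of $K$ pixels, the data are worth
$$
\Ncoh=\sum_i s_i\min\{1,qs_i\},\qquad q=\max\{1/M,\,M/K\},
$$
linear measurements. If $\Ncoh\gtrsim M\ln K$, we find the support exactly at a cost nearly linear in $K$. If $\Ncoh\ll M/D^{10}$, no polynomial imaging functional of degree $D$ separates a source from an empty pixel, even without noise. For large windows we find the threshold $M_*$ with its exact constant. Below $M_*$, one sweep over the pixels suffices. With $\lambda M_*$ sources, $\lambda>1$, every algorithm that sweeps the window with a small working memory needs $K^{2-1/\lambda-o(1)}$ operations. This last bound is unconditional. It comes from a theorem valid for every noise model and every way of processing quadratic data, which says that in large windows the reduction to the diagonal of the lifted unknown is optimal among such algorithms. In smaller windows the reduction is not optimal, and we beat it by a polynomial factor.
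\end{abstract}

\vspace{1pc}
\noindent{\it Keywords}: quadratic data, cross correlations, dimension reduction, phase transition, computational lower bounds

\section{Introduction}

Passive imaging systems often record correlations between pairs of sensors, because the absolute phase of the field is unknown or unstable \cite{GP}. The field produced on $N$ sensors by an $M$-sparse source vector $\brho\in\mC^K$ is
\begin{equation}\label{eq:lin}
\bb=\Ac\brho ,
\end{equation}
and the data are some of the entries of
\begin{equation}\label{eq:quad}
B=\bb\bb^*=\Ac X\Ac^*,\qquad X=\brho\brho^* .
\end{equation}
Equation (\ref{eq:quad}) is linear in $X$, but it has $K^2$ unknowns, which is too many for a large image.

Moscoso, Novikov, Papanicolaou and Tsogka \cite{MNPT} proposed to solve only for the diagonal of $X$ and to let a Noise Collector \cite{NC} absorb the remainder. Their premise is that the discarded terms are not needed to find the support. Their theory covers the case in which all $N^2$ correlations are known. In their experiments only $\Nc$ random entries of $B$ are used, and recovery stops near $M=\sqrt{\Nc}/(2\sqrt{\ln\Nc})$. Two questions remain. How many sources can be recovered fast from a given set of cross correlations? When is something lost by keeping only the diagonal?

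These are questions about computation, since $O(M)$ generic intensities already determine $\brho$ up to a phase \cite{WX}. The two extreme cases are well studied. If all of $B$ is known, or enough of it to propagate a phase across the array \cite{DJ,BM}, we are back to (\ref{eq:lin}), and $M$ can be of order $N/\ln K$. If only the diagonal of $B$ is known, the problem is sparse phase retrieval. Lifted convex programs \cite{LV} and thresholding methods \cite{CLM} then reach $M$ of order $\sqrt{N/\ln K}$. Lower bounds against low-degree polynomials for the two corresponding detection problems are given in \cite{FP,AV}. Data that are coherent only within groups of sensors are considered in \cite{KPKE}, without sparsity. We are not aware of an earlier threshold for general sets of correlations.

In this paper we answer both questions for Gaussian measurement matrices. Theorems \ref{thm:upper} and \ref{thm:lower} give the phase diagram, up to logarithmic factors, for every set of measured pairs and for small as well as large windows. It is governed by a single explicit number $\Ncoh$. The diagram has two abrupt transitions. For randomly chosen pairs, the number of recoverable sources jumps from about $\sqrt N$ to about $N$ as $\Nc$ crosses $N/2$. For $n$ mutually incoherent groups of $s$ sensors, it jumps from about $s\sqrt n$ to about $sn$ as $K$ drops below $ns^2$. The second jump is out of reach of the best test that looks at one pixel at a time.

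For large windows, Theorem \ref{thm:universal} proves the premise of \cite{MNPT} in a strong form. It applies to any random function of $B$, so it covers subsampling, dependent noise, quantization and random phase distortions. It says that an algorithm that sweeps the window at nearly linear cost cannot improve on the best pixel-by-pixel test by even a constant factor in $M$. Theorem \ref{thm:sharp} computes the resulting sharp threshold for every set of pairs.

Several ingredients come from earlier work. Our first algorithm is a weighted form of diagonal thresholding \cite{JL,CLM}. For groups of equal size our problem resembles sparse clustering, where a similar competition between screening and spectral methods is known \cite{JKW,EGV}. Theorem \ref{thm:lower} builds on the cumulant method of Schramm and Wein \cite{SW} and on the orthogonal expansions of Sohn and Wein \cite{SoW}. We adapt them to data with no additive noise and to a support of fixed size, using a cancellation of the kind studied in \cite{Fer}. Theorem \ref{thm:universal} uses a rectangle argument in the tradition of \cite{Raz}. The closest communication and memory bounds are those of \cite{BGMNW,GHPS}. They rely on bounded likelihood ratios and on samples that are independent given the hidden parameter, whereas our source columns are tied together by (\ref{eq:lin}). Reverse hypercontractivity, which we use to compare two sparsity levels, is used to compare two signal strengths in \cite{NW}.

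Section \ref{sec:model} sets up the model and Section \ref{sec:theory} states the theorems. The algorithms are described in Section \ref{sec:algo}. Section \ref{sec:examples} works out three acquisition schemes, and Section \ref{sec:concl} gives our conclusions. All proofs are in Appendix \ref{sec:proofs}.

\section{Passive imaging with incomplete cross correlations}\label{sec:model}

\subsection{The field on the array}

A \emph{sensor} is one receiver at one frequency. The column $\ba_j$ of the known matrix $\Ac\in\mC^{N\times K}$ is the response of the sensors to a source at pixel $j$. We take the entries of $\Ac$ to be independent standard complex Gaussians, with $\mE|\Ac_{rj}|^2=1$. This is the usual model for a strongly scattering medium whose transmission matrix has been measured \cite{Liu}. We write $\nu$ for the standard Gaussian measure on $\mC^N$.

The source vector is independent of $\Ac$. It has support $S$, with $|S|=M$, and $\|\brho\|=1$. We call it \emph{flat} if $|\rho_j|^2=1/M$ on $S$. The sensors see
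\begin{equation}\label{eq:field}
\by=\sqrt\theta\,\bb+\sqrt{1-\theta}\,\bm\xi,\qquad \bb=\Ac\brho,
\end{equation}
where $\bm\xi\sim\nu$ is independent noise. Thus the mean intensity is normalized to one, and $\theta\in(0,1]$ is the share of it that comes from the sources.

\subsection{The correlation graph}

Let $\Gc$ be any graph on the sensors. The data $Y$ consist of the products $y_r\bar y_{r'}$ for the edges $rr'$ of $\Gc$, together with the intensities $|y_r|^2$. Let $s_1,s_2,\dots$ be the sizes of the connected components, and let $\by_i$ be the part of $\by$ on component $i$. Propagating the phase along a spanning tree gives a vector $\tilde\by_i$ that equals $\by_i$ up to a unimodular factor. The data are therefore equivalent to the list of matrices $\by_i\by_i^*$.

We define the \emph{number of coherent data} as
\begin{equation}\label{eq:Ncoh}
\Ncoh=\sum_i s_i\min\{1,qs_i\},\qquad q=\max\Big\{\frac1M,\frac MK\Big\}.
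\end{equation}
The formula can be read as follows. A trial image whose squared correlation with $\brho$ is $q$ predicts the missing phase of component $i$ with signal to noise ratio $qs_i$. This makes a fraction $\min\{1,qs_i\}$ of its data usable as linear data. One correct pixel has $q=1/M$. Back-propagation of $M$ linear data has $q\approx M/K$, so at that level the estimates of the phases and of the image can sustain each other.

\section{Fast recovery and dimension reduction}\label{sec:theory}

\subsection{The phase diagram}

Our first result says that $\Ncoh$ can replace $N$ in the familiar condition $N\gtrsim M\ln K$ for linear data.

\begin{theorem}\label{thm:upper}
For every $\gamma\in(0,1]$ and $\kappa>0$ there is a constant $C=C(\gamma,\kappa)$ with the following property. Let $\Gc$ be any graph, let $K\geq2$ satisfy $K\geq CM\ln K$, and let $\brho$ be any unit vector with $M$ nonzero entries. The algorithm of Section \ref{sec:algo} returns a set $\widehat S$ in $O(NK\ln K)$ arithmetic operations, and each of the following holds with probability at least $1-K^{-\kappa}$.

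(i) $\widehat S\subset S$, whatever the value of $\theta$.

(ii) $\widehat S=S$, provided that $\theta|\rho_j|^2\geq\gamma/M$ for all $j\in S$ and
\begin{equation}\label{eq:easy}
\Ncoh\geq CM\ln K .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{sec:p1}. Since $N\geq\Ncoh$, in the noiseless case the amplitudes can then be found, up to a global phase, by phase retrieval on $S$ \cite{CL}. The cost of that step does not depend on $K$.

For the converse, an \emph{imaging functional of degree $D$} is a real, square integrable function $f(\Ac,Y)$ that is a polynomial of degree at most $D$ in the real and imaginary parts of $\Ac$. Its dependence on $Y$ is arbitrary. Back-propagation of the correlations has degree $2$, and $O(\ln K)$ steps of a power iteration have degree $O(\ln K)$.

\begin{theorem}\label{thm:lower}
Let $\Gc$ be any graph and let $\theta\in(0,1]$. Let $\brho$ be flat, with a uniformly random support of size $M$ and independent uniform phases. Suppose that $D\geq1$, that $0<\eps\leq1/(7000D^5)$, that $M\leq\eps K$, and that
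\begin{equation}\label{eq:hard}
\Ncoh\leq\eps^2M .
\end{equation}
Then for every pixel $j$ and every imaging functional $f$ of degree $D$,
\begin{equation}\label{eq:contrast}
\big(\mE[f\mid j\in S]-\mE[f\mid j\notin S]\big)^2\leq7000\,D^5\eps\,\Var(f\mid j\notin S).
\end{equation}
In particular, $\mE(f-\one_{j\in S})^2\geq(1-M/K)\Var(\one_{j\in S})$.
\end{theorem}

The proof is in Appendix \ref{sec:p2}. Inequality (\ref{eq:contrast}) says that the contrast of a source is buried in the fluctuations of the background. The last statement says that $f$ is essentially no better than a constant image. When $D$ is a power of $\ln K$, conditions (\ref{eq:easy}) and (\ref{eq:hard}) match up to a power of $\ln K$. Failure of such polynomials is standard evidence for computational hardness \cite{SW}, although it does not exclude every polynomial time algorithm.

\subsection{Optimality of the dimension reduction in large windows}

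In this subsection $Y$ may be \emph{any} random function of $B=\bb\bb^*$. That is, given $\bb$, the data are independent of $(\Ac,\brho)$, and their law depends on $\bb\bb^*$ only. We assume no independence between sensors and no regularity.

For $M\geq2$, let $L_M(Y,\cdot)$ be the density with respect to $\nu$ of the conditional law, given $Y$, of
$$
M^{-1/2}\,\bb+(1-1/M)^{1/2}\,\bw,\qquad \bw\sim\nu\ \mbox{independent of }(\bb,Y).
$$
This is the law of a source column of a flat signal. It is invariant under multiplication by a phase, so $L_M(Y,\ba_j)$ depends on $\ba_j$ only through $\ba_j\ba_j^*$. That matrix is the coefficient of $X_{jj}$ in (\ref{eq:quad}), and it is the $j$-th column of the reduced system in \cite{MNPT}. We define the \emph{diagonal rule} by
\begin{equation}\label{eq:rule}
\widehat S_{\rm diag}=\{j:\ L_M(Y,\ba_j)>\Lambda\},\qquad\Lambda=K\ln K .
\end{equation}
The column of an empty pixel is independent of $Y$. By Markov's inequality, the rule has no false positives with probability at least $1-1/\ln K$. Let $\Pd(M)$ be the probability that $\widehat S_{\rm diag}=S$ for a flat $M$-sparse signal.

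We compare this rule with the following class of algorithms. Cut the window into $M$ tiles of $K/M$ consecutive pixels, where for simplicity $M$ divides $K$. In a \emph{protocol}, each tile has a processor that knows $Y$ and the columns of that tile. The processors have unlimited memory and computing power, and they share random bits. They write messages on a common board, for any number of rounds. The output is a set of at most $M$ pixels, determined by the board, $Y$ and the random bits.

\begin{theorem}\label{thm:universal}
Fix $\lambda>1$ and $0<\eta<1-1/\lambda$. There are constants $c>0$ and $K_0$, depending only on $\lambda$ and $\eta$, such that the following holds for every $N$ and every random function $Y$ of $B$. Suppose that $K\geq K_0$, $M_0\geq2$ and $\lambda M_0\leq M\leq K^c$. Let $\brho$ be flat, with one source in each of the $M$ tiles, and with independent uniform positions and phases. Then the output $\widehat S$ of any protocol that writes at most $K^{1-1/\lambda-\eta}$ bits satisfies
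\begin{equation}\label{eq:universal}
\mP(\widehat S\cap S\neq\emptyset)\leq\Pd(M_0)+\frac2{\ln K}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{sec:p3}. Up to a vanishing error, finding \emph{one} of $\lambda M_0$ sources by any such protocol is no more likely than finding \emph{all} of $M_0$ sources by the diagonal rule.

To express this in terms of cost, consider an algorithm that sweeps through the pixels in order. It may store anything at each pixel, for use when it returns there, but it carries only $m$ bits from one pixel to the next. Then $P$ sweeps can be simulated by a protocol with $O(MPm+M\ln K)$ bits. If $M$ and $m$ are $K^{o(1)}$, beating the diagonal rule by a factor $\lambda$ requires $K^{1-1/\lambda-o(1)}$ sweeps, and hence
\begin{equation}\label{eq:cost}
K^{2-1/\lambda-o(1)}\quad\mbox{operations.}
\end{equation}
As $\lambda$ grows, the quadratic cost of lifting reappears. When $N=K^{o(1)}$ and numbers are stored with $K^{o(1)}$ bits, this class contains the Noise Collector iteration of \cite{MNPT}, matching pursuit and thresholded gradient descent.

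\subsection{The sharp threshold}

We return to the data of Section \ref{sec:model}. Let $I_0$ be the modified Bessel function, let $w$ be a standard complex Gaussian, and put
\begin{equation}\label{eq:psi}
\psi(x)=\mE\ln I_0\big(2\sqrt x\,|\sqrt x+w|\big)-x .
\end{equation}
This function is increasing and convex, with $\psi(x)\sim x^2/2$ at $0$ and $\psi(x)\sim x$ at infinity. Define $M_*$ by
\begin{equation}\label{eq:Mstar}
\sum_i\psi\Big(\frac{\theta s_i}{M_*}\Big)=\ln K .
\end{equation}

\begin{theorem}\label{thm:sharp}
Fix $\lambda>1$ and $0<\eta<1-1/\lambda$. Let $K\to\infty$, and let $\Gc$ and $\theta$ vary with $K$ in any way such that $M_*\to\infty$.

(i) If $M\geq\lambda M_*$, then $\Pd(M)\to0$.

(ii) If $2\leq M\leq M_*/\lambda$ and $M=K^{o(1)}$, then $\Pd(M)\to1$.

(iii) If $M\geq\lambda M_*$ and $M=K^{o(1)}$, then for the random signal of Theorem \ref{thm:universal}, every protocol that writes at most $K^{1-1/\lambda-\eta}$ bits has $\mP(\widehat S\cap S\neq\emptyset)\to0$.
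\end{theorem}

The proof is in Appendix \ref{sec:p4}. Theorem \ref{thm:lower} and part (iii) remain true if the intensities are not recorded, since this only removes data.

\section{Algorithmic implementation}\label{sec:algo}

We now describe the algorithm of Theorem \ref{thm:upper}. Its inputs are $\Ac$, the vectors $\tilde\by_i$, and the numbers $M$, $\gamma$ and $\kappa$. It works with disjoint groups of sensors, each contained in one component of $\Gc$. For group $i$, let $\Ac_i$ be the corresponding rows of $\Ac$ and let $\tilde\by_i$ be the field, known up to a phase. We back-propagate each group separately:
\begin{equation}\label{eq:U}
\Gamma_i=\|\tilde\by_i\|^2,\qquad U_{i\cdot}=\Gamma_i^{-1/2}\,\tilde\by_i^*\Ac_i .
\end{equation}
Groups with $\Gamma_i<2$ are discarded. Forming $U$ takes $O(NK)$ operations. We set $\ell=(\kappa+2)\ln K$.

\subsection{Large windows: one sweep}

Suppose that $M^2\leq K$, so that $q=1/M$. The groups are the components. With sums taken over the retained groups, let
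\begin{equation}\label{eq:weights}
w_i=\min\{1,q\Gamma_i\},\qquad\widehat\Phi=\sum_iw_i\Gamma_i,
\end{equation}
and return
\begin{equation}\label{eq:alg1}
\widehat S=\Big\{j:\ \sum_iw_i\big(|U_{ij}|^2-1\big)>2\sqrt{q\widehat\Phi\ell}+2\ell\Big\}.
\end{equation}

The diagonal rule, which attains the sharp constant, has the same cost. If $t=\theta/M$ and $\ba^{(i)}$ is the part of $\ba$ on component $i$, averaging the Gaussian density over the unknown phases gives
\begin{equation}\label{eq:L}
L_M(Y,\ba)=\prod_i\frac{1}{(1-t)^{s_i}}\exp\Big(-t\,\frac{\|\ba^{(i)}\|^2+\|\tilde\by_i\|^2}{1-t}\Big)\,I_0\Big(\frac{2\sqrt t\,|\tilde\by_i^*\ba^{(i)}|}{1-t}\Big).
\end{equation}

\subsection{Small windows: using the off-diagonal terms}

Suppose that $M^2>K$, so that $q=M/K$. The constants $C_1$ and $\eps_1$ below depend only on $\gamma$ and $\kappa$, and are fixed in Appendix \ref{sec:p1}.

First, find a power of two $s$, with $1\leq s\leq K/M$, for which the components can be cut into $n_0$ groups of exactly $s$ sensors such that
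\begin{equation}\label{eq:groups}
N':=n_0s\geq C_1\big(M\ln K+K/s\big).
\end{equation}
Some sensors may be left unused. Take the smallest such $n_0$, and return $\widehat S=\emptyset$ if no $s$ works or no group is retained. Next, apply $O(\ln K)$ steps of the power method, from a random starting vector, to
$$
H=UU^*-(K-N')I .
$$
If $H\succeq0$, this gives a unit vector $\bx$ with $\bx^*H\bx\geq(1-\eps_1)\lambda_{\max}(H)$, except with probability $e^{-\ell}$ \cite{KW}. Each step costs $O(NK)$ operations. Finally, return
\begin{equation}\label{eq:alg2}
\widehat S=\big\{j:\ |(U^*\bx)_j|>\tau\|U^*\bx\|\big\},\qquad\tau^2=\ell/(K-2).
\end{equation}

The vector $\bx$ estimates the missing phases of the groups. The image $U^*\bx$ approximates the leading eigenvector of the $K\times K$ matrix $U^*U$, which is never formed. When $N\ll K$ this image is nearly orthogonal to $\brho$. The sources can still be read from it, because its error is spread evenly over the window.

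\section{Examples}\label{sec:examples}

In this section $\theta$ is fixed. Statements about sharp thresholds refer to Theorem \ref{thm:sharp}, with $\ln^2K\leq N=K^{o(1)}$.

\paragraph{All correlations.} For any connected graph, (\ref{eq:Mstar}) gives $M_*\sim\theta N/\ln K$. A spanning tree, together with the intensities, carries the same information as all $N^2$ correlations.

\begin{remark}
For complete data and matrices of coherence $O(N^{-1/2})$, the bound stated in \cite[Theorem 3]{MNPT} is $M\lesssim N/\sqrt{\ln N}$. Gaussian matrices have larger coherence, so our result does not formally conflict with it. We note, however, that its proof uses \cite[Theorem 5]{MNPT}, which fails as stated. For independent signs, $\sum_{i\neq j}X_iX_j$ equals $M^2-M$ with probability $2^{1-M}$, while that inequality bounds this probability by $2e^{-(M^2-M)/32}$. We use neither statement.
\end{remark}

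\paragraph{Randomly chosen pairs.} Let $\Nc\sim dN/2$ pairs be drawn at random, with $d>0$ fixed. For $d<1$, all components have size $O(\ln N)$ and $\sum_i s_i^2\sim N/(1-d)$ in probability \cite{ER,JaL}. For $d>1$, one component has size asymptotic to $p_dN$, where $p_d>0$ solves $p_d=1-e^{-dp_d}$, and the others have size $O(\ln N)$ \cite{ER}. Hence
$$
M_*\sim\theta\sqrt{\frac{N}{2(1-d)\ln K}}\quad(d<1),\qquad\qquad M_*\sim\frac{\theta p_dN}{\ln K}\quad(d>1).
$$
In our model, a square root law like the one observed in \cite{MNPT} is thus a real barrier below the percolation threshold $\Nc=N/2$, and it disappears above it. The images in \cite{MNPT} are formed with $\Nc=21N$.

\paragraph{Correlations at equal frequencies.} Suppose that $N_r$ receivers are correlated at each of $N_f$ frequencies, but not across frequencies. This is the situation when the spectral phase of the pulse is unknown. Then $\Ncoh=N_rN_f\min\{1,qN_r\}$. For $N_rN_f\leq K$, Theorems \ref{thm:upper} and \ref{thm:lower} place the threshold, up to logarithmic factors, at
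$$
M\approx N_r\sqrt{N_f}\quad\mbox{if }K\gg N_r^2N_f,\qquad\qquad M\approx N_rN_f\quad\mbox{if }K\ll N_r^2N_f .
$$
In the second case the unknown pulse costs almost nothing. The diagonal rule does not see this. If $N_f\gg\ln K$, it stops at $M_*\sim\theta N_r\sqrt{N_f/(2\ln K)}$ or earlier in both cases, by Theorem \ref{thm:sharp}(i).

\section{Conclusions}\label{sec:concl}

For fast imaging, a set of cross correlations is worth $\Ncoh$ linear measurements. In large windows it is right to keep only the diagonal of the lifted unknown, whatever the noise. A sweeping algorithm that improves on it by a factor $\lambda$ must pay the cost (\ref{eq:cost}). In small windows the off-diagonal terms can be used at nearly linear cost, and they can increase the number of recoverable sources by a polynomial factor.

Our results have three limitations. They concern Gaussian matrices, and we do not prove them for the Green's functions of a homogeneous medium. The lower bounds hold for two specified classes of algorithms. Finally, the sharp constant is established only for $M=K^{o(1)}$. In the remaining range the two sides of the phase diagram differ by logarithmic factors.

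\appendix
\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:p1}

\begin{lemma}\label{lem:groups}
Take disjoint groups of sensors of sizes $s_i$ and any $q\in(0,1]$. Let $\Phi=\sum_is_i\min\{1,qs_i\}$, and define $w_i$ and $\widehat\Phi$ by (\ref{eq:weights}).

(a) There is an absolute constant $c_0\in(0,1)$ such that $\mP(\widehat\Phi<c_0\Phi)\leq e^{-c_0\Phi}$.

(b) Condition on $\by$. Let $u_i$ be independent complex Gaussians with $|\mE u_i|^2=t\Gamma_i$ and variance $1-t$, and let $J=\sum_iw_i(|u_i|^2-1)$, summed over the retained groups. Then
\begin{align*}
\mP\big(J>2\sqrt{q\widehat\Phi\ell}+2\ell\big)&\leq e^{-\ell}&&\mbox{if }t=0,\\
\mP\big(J\leq t\widehat\Phi/4\big)&\leq e^{-\gamma t\widehat\Phi/96}&&\mbox{if }\gamma q\leq t\leq1 .
\end{align*}
\end{lemma}

\begin{proof}
(a) The $\Gamma_i$ are independent Gamma variables with shapes $s_i$. The event $E_i=\{\Gamma_i\geq\max(2,s_i/2)\}$ has positive probability, and its complement has probability exponentially small in $s_i$. Hence $\mE\exp(-s_i\one_{E_i}/4)\leq e^{-2c_0s_i}$ for an absolute $c_0$. On $E_i$, group $i$ contributes at least $\frac14s_i\min\{1,qs_i\}$ to $\widehat\Phi$. Jensen's inequality with the exponent $\min\{1,qs_i\}$ gives $\mE e^{-\widehat\Phi}\leq e^{-2c_0\Phi}$. Now apply Markov's inequality.

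(b) We have $w_i\leq1$ and $\sum_i w_i^2\leq q\widehat\Phi$. If $t=0$, then $\ln\mE e^{\mu J}\leq\mu^2q\widehat\Phi$ for $0\leq\mu\leq1/2$, and we take $\mu=\min\{1/2,(\ell/(q\widehat\Phi))^{1/2}\}$. In general, for $\mu>0$,
\begin{align*}
\ln\mE e^{-\mu w_i|u_i|^2}&=-\ln\big(1+\mu w_i(1-t)\big)-\frac{\mu w_it\Gamma_i}{1+\mu w_i(1-t)}\\
&\leq-\mu w_i(1-t+t\Gamma_i)+\mu^2w_i^2\big(\tfrac12+t\Gamma_i\big).
\end{align*}
Since $\Gamma_i-1\geq\Gamma_i/2$ and $q\leq t/\gamma$, this gives $\ln\mE e^{-\mu J}\leq t\widehat\Phi\,(-\mu/2+3\mu^2/(2\gamma))$. Take $\mu=\gamma/12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We will exclude a bounded number of events, each of probability at most $K^{-\kappa-1}$. This suffices, because $K$ is large when $C$ is large.

\emph{The case $M^2\leq K$.} Given $\by$, the column $\ba_j$ is Gaussian with mean $\sqrt\theta\bar\rho_j\by$ and covariance $(1-\theta|\rho_j|^2)I$. So Lemma \ref{lem:groups}(b) applies to $u_i=U_{ij}$ with $t=\theta|\rho_j|^2$. Its first bound and a union bound prove (i). Under (\ref{eq:easy}), part (a) gives $q\widehat\Phi\geq c_0C\ln K$. By the second bound in (b), every source then has a statistic larger than $\gamma q\widehat\Phi/4$. For large $C$ this exceeds the threshold in (\ref{eq:alg1}), which proves (ii).

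\emph{The case $M^2>K$, part (i).} Let $n\leq n_0$ be the number of retained groups. Write
$$
U=\bh\brho^*+Z,\qquad\bh=U\brho,\qquad Z=U(I-\brho\brho^*).
$$
The matrix $\Ac(I-\brho\brho^*)$ is independent of $(\bb,\by)$. Hence, given $(\bb,\by)$, the vector $\bh$ is fixed and the $n$ rows of $Z$ are independent standard Gaussians on $\brho^\perp$. The vector $\bx$ depends on $Z$ only through $UU^*=\bh\bh^*+ZZ^*$. This matrix does not change if $Z$ is multiplied on the right by a unitary matrix that fixes $\brho$. Therefore the direction of $Z^*\bx$ is uniform on the unit sphere of $\brho^\perp$. Each of its coordinates exceeds $\tau$ in modulus with probability at most $(1-\tau^2)^{K-2}\leq e^{-\ell}$. We may thus assume that
\begin{equation}\label{eq:flatnoise}
|(Z^*\bx)_j|\leq\tau\|Z^*\bx\|\quad\mbox{for all }j .
\end{equation}
Since $U^*\bx=(\bh^*\bx)\brho+Z^*\bx$ is an orthogonal decomposition, (i) follows.

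\emph{The case $M^2>K$, part (ii).} We first show that (\ref{eq:groups}) can be met. The number of available groups of size $s$ is $n(s)=\sum_i\lfloor s_i/s\rfloor$, and $\sum_{s_i\geq s}s_i\leq2s\,n(s)$. For each $i$, the largest power of two $s\leq\min\{s_i,1/q\}$ satisfies $2qs\geq\min\{1,qs_i\}$. If (\ref{eq:groups}) failed for every power of two $s\leq1/q$, summing over these $s$ would give
$$
\Ncoh\leq4q\sum_ss^2n(s)<4qC_1\sum_s(sM\ln K+K)\leq20\,C_1M\ln K .
$$
This contradicts (\ref{eq:easy}) if $C\geq20C_1$.

The assumption on the amplitudes implies $\theta\geq\gamma$. Given $\by$, the entries of $\bh$ satisfy the hypothesis of Lemma \ref{lem:groups}(b) with $t=\theta$. We apply both parts of the lemma with $1$ in place of $q$. For large $C_1$ we obtain
\begin{equation}\label{eq:h}
\|\bh\|^2\geq n+c_0\theta N'/4 .
\end{equation}

An $n\times k$ standard Gaussian matrix $G$ satisfies $\|GG^*-kI\|\leq C_2(\sqrt{k(n+\ell)}+n+\ell)$ with probability at least $1-2e^{-\ell}$, for an absolute $C_2$ \cite[Theorem 4.6.1]{Ver}. The complex case follows by stacking real and imaginary parts. We apply this to $Z$ if $n\leq K-1$, and to $Z^*$ otherwise. In both cases the eigenvalues of $ZZ^*$ lie in $[K-\Delta,K+n+\Delta]$, where
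$$
\Delta=O\big(\sqrt{nK}+\sqrt{(n+K)\ell}+\ell\big)=O\big(N'/\sqrt{C_1}\big).
$$
Here we used $nK\leq N'K/s\leq N'^2/C_1$, $K<M^2$ and $M\ln K\leq N'/C_1$. The implied constants depend on $\kappa$ only. Choose $C_1$ so large that $\Delta\leq c_0\gamma N'/32$, and let $\eps_1=c_0\gamma/48$. Then $H\succeq0$, and
$$
(1-\eps_1)\big(\|\bh\|^2+N'-\Delta\big)\leq\bx^*H\bx\leq|\bh^*\bx|^2+N'+n+\Delta .
$$
Together with (\ref{eq:h}) and $n\leq N'$, this gives
$$
|\bh^*\bx|^2\geq c_0\theta N'/4-3\eps_1N'-2\Delta\geq c_0\theta N'/8 .
$$
For $j\in S$ we therefore have $|\bh^*\bx|^2|\rho_j|^2\geq c_0\gamma N'/(8M)$, while $\|Z^*\bx\|^2\leq K+2N'$. Recall that $N'\geq C_1M\ln K$ and $K\geq CM\ln K$. For large $C_1$ and $C$ it follows that $|\rho_j|\geq2\tau$ and $|\bh^*\bx||\rho_j|>4\tau\|Z^*\bx\|$. By (\ref{eq:flatnoise}),
$$
|(U^*\bx)_j|\geq|\bh^*\bx||\rho_j|-\tau\|Z^*\bx\|>\tau|\bh^*\bx|+\tau\|Z^*\bx\|\geq\tau\|U^*\bx\| .
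$$
Hence $j\in\widehat S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:p2}

\begin{proof}
Take $j=1$. We write $\mE_1$ and $\mE_0$ for expectations given $1\in S$ and $1\notin S$. We will construct a random variable $W$, close to one, such that $\mE_1f=\mE_0[fW]$ for every $f$ of degree $D$.

Since $\Ncoh\geq q\geq1/M$, condition (\ref{eq:hard}) gives $M\geq1/\eps$. Consequently $q\leq\eps$, $M\geq D^4$ and $M+D\leq K/2$.

\emph{Step 1: revealing the large components.} Call component $i$ large if $qs_i>\eps$, and small otherwise. Let $N_*$ be the total size of the large components. We reveal $\bb$ on them. On each small component we reveal $\bb$ multiplied by an independent uniform phase. We also reveal $\bm\xi$, multiplied by the same phases. Let $\Fc$ be the resulting $\sigma$-field. It determines $Y$. It is independent of $\brho$, because $\bb\sim\nu$ for every unit vector $\brho$. Given $\Fc$, the hidden phases are still independent and uniform.

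Now apply an $\Fc$-measurable unitary transformation to the rows of each small component, and one to the union of the large components, so that the field in each is concentrated on one row. This preserves the degree of $f$. Given $\Fc$, we then have
\begin{equation}\label{eq:canon}
\Ac=\bb\brho^*+G(I-\brho\brho^*),\qquad b_r=z_r\beta_r+\beta_*\one_{r=r_*}.
\end{equation}
Here $G$ is a standard Gaussian matrix, the $z_r$ are uniform phases, and $G$, $\brho$ and the $z_r$ are all independent. The numbers $\beta_r,\beta_*\geq0$ are $\Fc$-measurable and mutually independent. In one row of each small component, $\beta_r^2$ is Gamma with shape $s_i$, and we put $p_r=s_i$. In all other rows, including $r_*$, we have $\beta_r=0$, and we put $p_r=1$. Finally, $\beta_*^2$ is Gamma with shape $N_*$, and it is zero if $N_*=0$.

By (\ref{eq:hard}), $N_*\leq\Ncoh/\eps$ and $\sum_rp_r^2\leq2\Ncoh/q$. Also $p_r\leq\eps/q$ for all $r$. Therefore
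\begin{equation}\label{eq:rowsums}
\frac{N_*}M\leq\eps,\qquad\sum_r\Big(\frac{p_r}M\Big)^k\leq2\eps^k(Mq)^{1-k}\quad\mbox{for }k\geq2 .
\end{equation}
In Steps 2 to 4, all expectations are conditional on $\Fc$.

\emph{Step 2: Hermite moments.} Define the orthonormal complex Hermite polynomials $h_{k,l}$ by
$$
e^{ua+v\bar a-uv}=\sum_{k,l}h_{k,l}(a)\,\frac{u^kv^l}{\sqrt{k!\,l!}} .
$$
For a multi-index $\alpha=(k_{rj},l_{rj})$, let $h_\alpha(\Ac)=\prod_{r,j}h_{k_{rj},l_{rj}}(\Ac_{rj})$. We view $\alpha$ as a list of $|\alpha|$ edges, with $k_{rj}$ positive and $l_{rj}$ negative edges between row $r$ and column $j$. The $h_\alpha$ with $|\alpha|\leq D$ span the polynomials of degree at most $D$.

Let $g_r$ be independent standard complex Gaussians, and put $u=\sum_ju_j\bar\rho_j$ and $v=\sum_jv_j\rho_j$. By (\ref{eq:canon}),
$$
\mE_G\exp\sum_j\big(u_j\Ac_{rj}+v_j\bar\Ac_{rj}-u_jv_j\big)=e^{ub_r+v\bar b_r-uv}=\mE_g\,e^{u(b_r+{\rm i}g_r)+v(\bar b_r+{\rm i}\bar g_r)} .
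$$
We compare coefficients. If $S$ contains all the columns used by $\alpha$, then $\mE[h_\alpha\mid S]$ equals
\begin{equation}\label{eq:m}
m(\alpha):=\frac{M^{-|\alpha|/2}}{\prod_{r,j}\sqrt{k_{rj}!\,l_{rj}!}}\ \prod_j\one_{k_{\cdot j}=l_{\cdot j}}\ \prod_r\mE\big[(b_r+{\rm i}g_r)^{k_{r\cdot}}(\bar b_r+{\rm i}\bar g_r)^{l_{r\cdot}}\big],
\end{equation}
where a dot denotes summation over that index. Given $S$, the columns outside $S$ are independent standard Gaussians, independent of the other columns. So $\mE[h_\alpha\mid S]=0$ if $\alpha$ uses a column outside $S$.

\emph{Step 3: construction of $W$.} Let $V(\alpha)$ be the set of columns other than $1$ that are used by $\alpha$, and let $v(\alpha)=|V(\alpha)|$. For a set of columns $T$, let $\alpha_T$ be the restriction of $\alpha$ to $T$. With $(x)_k=x(x-1)\cdots(x-k+1)$, define
$$
\mu(T)=\frac{(M)_{|T|}}{M^{|T|}}\,m(\alpha_T),\qquad\cum(\alpha)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{T\in\pi}\mu(T),
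$$
where $\pi$ runs over the partitions of $\{1\}\cup V(\alpha)$. The recursion between moments and cumulants is the algebraic identity
\begin{equation}\label{eq:recursion}
\mu\big(\{1\}\cup V(\alpha)\big)=\sum_{V\subset V(\alpha)}\cum(\alpha_{\{1\}\cup V})\,\mu\big(V(\alpha)\setminus V\big).
\end{equation}
Let
$$
W=\sum_{|\alpha|\leq D}\frac{M^{v(\alpha)}\cum(\alpha)}{(K-1-M)_{v(\alpha)}}\ \overline{h_\alpha(\Ac)}\ \one_{V(\alpha)\cap S=\emptyset}.
$$
To compute $\mE_0[h_\alpha W]$, condition on $S$ and put $V=V(\alpha)\setminus S$ and $T=V(\alpha)\cap S$. Only the term of $W$ with index $\alpha_{\{1\}\cup V}$ contributes. A given split $(V,T)$ has probability $(K-1-M)_{|V|}(M)_{|T|}/(K-1)_{v(\alpha)}$. Hence, by (\ref{eq:recursion}), for $|\alpha|\leq D$,
\begin{align*}
\mE_0[h_\alpha W]&=\frac{M^{v(\alpha)}}{(K-1)_{v(\alpha)}}\sum_{V\subset V(\alpha)}\cum(\alpha_{\{1\}\cup V})\,\mu\big(V(\alpha)\setminus V\big)\\
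&=\frac{(M-1)_{v(\alpha)}}{(K-1)_{v(\alpha)}}\,m(\alpha)=\mE_1h_\alpha .
\end{align*}
Thus $\mE_1f=\mE_0[fW]$ for all $f$ of degree $D$. Given $S$, the terms of $W$ are orthogonal, and the constant term is $1$. Since $M+D\leq K/2$,
\begin{equation}\label{eq:varW}
\mE_0|W-1|^2\leq\sum_{1\leq|\alpha|\leq D}\Big(\frac{2M}K\Big)^{2v(\alpha)}|\cum(\alpha)|^2 .
\end{equation}

\emph{Step 4: the size of a cumulant.} Fix $\alpha$, and write $d=|\alpha|$ and $v=v(\alpha)\leq d$. We expand $\cum(\alpha)$ in two ways.

First, each edge in row $r_*$ contributes to (\ref{eq:m}) a factor equal to $\beta_*$ plus a centered variable. We multiply out, and call an edge \emph{marked} if it contributes $\beta_*$. This writes $\cum(\alpha)$ as a sum of at most $2^d$ terms, one for each marking.

Second, give the columns in $\{1\}\cup V(\alpha)$ independent uniform labels in $\{1,\dots,M\}$. Then $(M)_{|T|}/M^{|T|}$ is the probability that the labels in $T$ are distinct. The blocks of a partition are disjoint. So we may replace these probabilities by the corresponding indicators, and average over the labels at the end.

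Fix a marking. Let $d_*$ be the number of marked edges, and let $d_r$ be the number of unmarked edges in row $r$. If some $d_r=1$, the term vanishes, because every partition has a block containing the mean of a single centered variable. Otherwise, consider the graph whose vertices are the columns $\{1\}\cup V(\alpha)$ and the $h$ rows with $d_r\geq2$, and whose edges are the unmarked edges. If it has $k$ components, then
\begin{equation}\label{eq:euler}
d-d_*\geq1+v+h-k .
\end{equation}

Fix the labels as well. Suppose that the columns split into two nonempty classes that share no label and no row of this graph. Then the moments factor over the two classes, and the cumulant is zero. A nonzero value therefore requires a forest of $k-1$ pairs of columns with equal labels. This has probability at most $(D^2/M)^{k-1}$.

Next, $\sum_\pi(|\pi|-1)!\leq(v+1)^v\leq(2D)^d$. Also $\mE(\beta_r+|g_r|)^i\leq(\beta_r+\sqrt D)^i$ for $i\leq D$. So the term of $\cum(\alpha)$ with the given marking has modulus at most
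\begin{equation}\label{eq:cumbound}
(2D)^d\,(D^2/M)^{k-1}\,M^{-d/2}\,\beta_*^{d_*}\prod_r(\beta_r+\sqrt D)^{d_r}.
\end{equation}

\emph{Step 5: summation.} We now average over $\Fc$. The moments of the Gamma law give $\mE(\beta_r+\sqrt D)^{2i}\leq(6Dp_r)^i$ and $\mE\beta_*^{2i}\leq(6DN_*)^i$ for $i\leq D$. We apply the Cauchy--Schwarz inequality to the sum over markings, and use $D^4\leq M$. By (\ref{eq:varW}) and (\ref{eq:cumbound}), $\mE_0|W-1|^2$ is at most the sum of
$$
(192D^3)^d\,\Big(\frac MK\Big)^{2v}M^{1-k}\Big(\frac{N_*}M\Big)^{d_*}\prod_r\Big(\frac{p_r}M\Big)^{d_r}
$$
over all marked lists of $d$ edges, $1\leq d\leq D$, in which no $d_r$ equals one.

The \emph{shape} of a list records the signs, the marks, the edges that meet column $1$, and which edges share a column or, among the unmarked ones, a row. There are at most $(2(D+1)^2)^d\leq(8D^2)^d$ shapes with $d$ edges. For a given shape, the columns can be chosen in at most $K^v$ ways, and $M^2/K\leq Mq$. We sum over the rows using (\ref{eq:rowsums}). One shape thus contributes at most
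$$
(192D^3)^d\,2^h\eps^d\,(Mq)^{v+h-(d-d_*)}M^{1-k}\leq(384D^3\eps)^d ,
$$
where we used (\ref{eq:euler}) and $1\leq Mq\leq M$. Hence
$$
\mE_0|W-1|^2\leq\sum_{d\geq1}(3072D^5\eps)^d\leq7000\,D^5\eps .
$$
The revealed variables have the same law under $\mE_0$ and $\mE_1$. Therefore $\mE_1f-\mE_0f=\mE_0[(f-\mE_0f)(W-1)]$, and (\ref{eq:contrast}) follows.

Finally, let $p=M/K$. The covariance of $f$ and $\one_{1\in S}$ is $p(1-p)(\mE_1f-\mE_0f)$, and $\Var f\geq(1-p)\Var(f\mid1\notin S)$. By (\ref{eq:contrast}), their squared correlation is at most $p$. This gives the last statement.
\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}\label{sec:p3}

We use two classical inequalities. Let $\bm u$ and $\bm u'$ be jointly Gaussian standard vectors whose correlation is a multiple of the identity, with coefficient in $[0,\sigma]$, $\sigma<1$. Hypercontractivity \cite{Nel} and reverse hypercontractivity \cite{Bor} state that, for $r>0$, functions $\phi,\phi'\geq0$ and Borel sets $E,R$,
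\begin{align}
\mE\,\phi(\bm u)\phi'(\bm u')&\leq\|\phi\|_{L^{1+r}(\nu)}\,\|\phi'\|_{L^{1+\sigma^2/r}(\nu)},\label{eq:hyper}\\
\mP(\bm u\in E)\,\mP(\bm u'\in R)&\leq\mP(\bm u\in E,\ \bm u'\in R)^{1-\sigma}.\label{eq:reverse}
\end{align}
The next lemma turns a failure of the diagonal rule into a single event on which every slightly weaker source is hard to recognize. Note that the law of $(\bb,Y)$ does not depend on the signal.

\begin{lemma}\label{lem:event}
Let $\lambda>1$, $M_0\geq2$, $M\geq\lambda M_0$, $r>0$ and $0<\delta<1$. Put $\zeta=(1-\lambda^{-1/2})\,r/(r+1/\lambda)$. There is an event $\Omega$, determined by $(\bb,Y)$, such that
\begin{equation}\label{eq:Omega1}
1-\Pd(M_0)\leq\mP(\Omega)+M_0\delta+1/\ln K .
\end{equation}
Moreover, a source column $\ba$ of a flat $M$-sparse signal satisfies, for every Borel set $R=R(Y)$,
\begin{equation}\label{eq:Omega2}
\mP(\Omega,\ \ba\in R\mid Y)\leq\delta^{-1}\big(\Lambda^{r+1/\lambda}\,\nu(R)\big)^\zeta .
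\end{equation}
\end{lemma}

\begin{proof}
Let $\ba_0=M_0^{-1/2}\bb+(1-1/M_0)^{1/2}\bw$, $L=L_{M_0}(Y,\cdot)$ and $E=\{L\leq\Lambda\}$. Define
$$
\Omega=\big\{\mP(\ba_0\in E\mid\bb,Y)\geq\delta\big\}.
$$
The set $E$ is invariant under phases. Outside $\Omega$, each of $M_0$ sources is therefore missed with conditional probability less than $\delta$. Adding the probability of a false positive gives (\ref{eq:Omega1}).

Since $\nu$ is invariant under phases, in (\ref{eq:Omega2}) we may assume that the amplitude of the source is positive. We can then realize its column as
$$
\ba=\sqrt{M_0/M}\,\ba_0+\sqrt{1-M_0/M}\,\bw',
$$
with $\bw'\sim\nu$ independent. Given $(\bb,Y)$, the vectors $\ba_0$ and $\ba$ are jointly Gaussian, with correlation coefficient at most $\sigma=\lambda^{-1/2}$. By (\ref{eq:reverse}),
$$
\delta\,\one_\Omega\,\mP(\ba\in R\mid\bb,Y)\leq\mP(\ba_0\in E,\ \ba\in R\mid\bb,Y)^{1-\sigma}.
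$$
Averaging over $\bb$ and using Jensen's inequality, we get
$$
\delta\,\mP(\Omega,\ \ba\in R\mid Y)\leq\mP(\ba_0\in E,\ \ba\in R\mid Y)^{1-\sigma}.
$$
Given $Y$, the vector $\ba_0$ has density $L$, and $\int_EL^{1+r}d\nu\leq\Lambda^r$. By (\ref{eq:hyper}) with $\phi=L\one_E$ and $\phi'=\one_R$,
$$
\mP(\ba_0\in E,\ \ba\in R\mid Y)\leq\Lambda^{r/(1+r)}\,\nu(R)^{r/(r+\sigma^2)}\leq\big(\Lambda^{r+\sigma^2}\nu(R)\big)^{r/(r+\sigma^2)} .
$$
This proves (\ref{eq:Omega2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Apply Lemma \ref{lem:event} with $r=\eta/2$, $c=\zeta\eta/26$ and $\delta=K^{-3c}$. Take $K_0$ so large that $\Lambda\leq K^{1+c}$. By fixing the random bits, we may assume that the protocol is deterministic. Let $\Pi$ be the final content of the board.

Let $\mQ$ be the law under which $\Ac$, $Y$ and $S$ are independent, with their true marginals. For fixed $Y$, the set of matrices that produce a given board $\pi$ is a product $R_1\times\dots\times R_M$ over the tiles. Suppose that $\mQ(\pi\mid Y)>0$. For a pixel $j$ in tile $l$, let $g_j(\ba)$ be the Gaussian measure of the section of $R_l$ at $\ba_j=\ba$, divided by the Gaussian measure of $R_l$. Thus $g_j$ is the density of $\ba_j$ with respect to $\nu$ under $\mQ(\cdot\mid Y,\pi)$.

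Under $\mQ$ the columns are independent given $Y$. In terms of mutual information,
$$
\sum_j\mE_\mQ\int g_j\ln g_j\,d\nu=\sum_jI_\mQ(\ba_j;\Pi\mid Y)\leq I_\mQ(\Ac;\Pi\mid Y)\leq K^{1-1/\lambda-\eta}.
$$
We have $g\ln g-g+1\geq\frac12(1-g)_+^2$ for $g\geq0$. So the sets $F_j=\{g_j<1-\delta\}$ satisfy
\begin{equation}\label{eq:smallsets}
\frac1K\sum_j\mE_\mQ\,\nu(F_j)\leq2\delta^{-2}K^{-1/\lambda-\eta}.
\end{equation}

Now consider the true law. Let $j_l$ be the source in tile $l$, and let $\bm c_l$ be its column. The positions $(j_l)$ are independent of $(\bm c_1,\dots,\bm c_M,\bb,Y)$. Given all these variables, the remaining columns are independent with law $\nu$. The conditional probability of the board $\pi$ is therefore
$$
\mQ(\pi\mid Y)\prod_lg_{j_l}(\bm c_l)\geq\mQ(\pi\mid Y)\Big(1-M\delta-\sum_l\one\{\bm c_l\in F_{j_l}\}\Big).
$$
This inequality needs no independence between the source columns. We multiply it by $\one_\Omega\one\{\widehat S\cap S=\emptyset\}$, sum over the boards with $\mQ(\pi\mid Y)>0$, and take expectations. Since $\mQ(\widehat S\cap S\neq\emptyset)\leq M^2/K$, estimate (\ref{eq:Omega2}) gives
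$$
\mP(\widehat S\cap S=\emptyset)\geq\mP(\Omega)-\frac{M^2}K-M\delta-\frac M{\delta K}\sum_j\mE_\mQ\big(\Lambda^{r+1/\lambda}\nu(F_j)\big)^\zeta .
$$
By concavity and (\ref{eq:smallsets}), the last term is at most
$$
K^{4c}\big(2K^{7c-\eta/2}\big)^\zeta\leq2K^{11c-\zeta\eta/2}=2K^{-2c}.
$$
Each of $M^2/K$, $M\delta$ and $M_0\delta$ is at most $K^{-2c}$. With (\ref{eq:Omega1}) we obtain
$$
\mP(\widehat S\cap S\neq\emptyset)\leq\Pd(M_0)+1/\ln K+5K^{-2c},
$$
which gives (\ref{eq:universal}) for large $K_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:p4}

We first record the properties of $\psi$. If $z$ is a uniform phase, then $\psi(x)$ is the relative entropy of $\sqrt x\,z+w$ with respect to $w$. Hence $\psi(x)=x-I(z;\sqrt x\,z+w)$. The derivative of this mutual information is the minimum mean square error in estimating $z$ \cite{GSV}, which decreases from $1$ to $0$. So $\psi$ is increasing, convex and $1$-Lipschitz, with $\psi(0)=0$ and $\psi(x)\sim x$ at infinity. From $\ln I_0(u)=u^2/4-u^4/64+O(u^6)$ we get $\psi(x)=x^2/2+O(x^3)$. Thus $\psi(x)$ is comparable to $\min\{x,x^2\}$. Put $\Psi(t)=\sum_i\psi(ts_i)$.

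\begin{lemma}\label{lem:moments}
Let $\ba$ be a source column of a flat $M$-sparse signal, and let $t=\theta/M\leq1/2$. Then, with absolute implied constants,
$$
\mE\ln L_M(Y,\ba)=\big(1+O(t^{1/5})\big)\Psi(t),\qquad\Var\big(\ln L_M(Y,\ba)\big)=O(\Psi(t)).
$$
\end{lemma}

\begin{proof}
Up to a phase, $\ba=\sqrt t\,\by+\sqrt{1-t}\,\bw$, with $\bw\sim\nu$ independent of $\by$. The factors in (\ref{eq:L}) are independent, so it suffices to treat one component, of size $s$. Put $x=st$ and $V=t\|\by\|^2/(1-t)$. Let $w$ be the coordinate of $\bw$ along $\by$. It is a standard complex Gaussian independent of $\by$. The logarithm of the factor is $F_1+F_2$, where
$$
F_1=\ln I_0\big(2\sqrt V\,|\sqrt V+w|\big)-V,\qquad F_2=-\frac{t\|\ba\|^2}{1-t}-s\ln(1-t).
$$
Since $\ba$ is a standard Gaussian vector, $\mE F_2=-st^2/2+O(st^3)$ and $\Var F_2=O(st^2)$. Note that $st^2\leq\min\{x,x^2\}$.

We estimate $\mE F_1=\mE\psi(V)$ in two ways. The expansion of $\psi$ and $\mE V^2=t^2s(s+1)/(1-t)^2$ give $\mE(F_1+F_2)=\psi(x)+O(x^3)$. The Lipschitz property gives $\mE(F_1+F_2)=\psi(x)+O(\sqrt{tx}+tx)$. We use the first estimate if $x\leq t^{1/5}$, and the second otherwise. In both cases the relative error is $O(t^{1/5})$.

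It remains to bound $\Var F_1$. If $x\leq1$, then $0\leq\ln I_0(u)\leq u^2/4$ gives $|F_1|\leq V(1+|\sqrt V+w|^2)$, so $\mE F_1^2=O(x^2)$. If $x>1$, we use that $\ln I_0$ is $1$-Lipschitz and that $\sqrt V$ is a $1$-Lipschitz function of $\by$. The gradient of $F_1$ in $(\by,w)$ is then $O(\sqrt V+|w|)$. The Gaussian Poincar\'e inequality gives $\Var F_1=O(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By convexity, $\Psi(\mu t)\geq\mu\Psi(t)$ for $\mu\geq1$. Also $\Psi(\theta/M_*)=\ln K$ and $\ln\Lambda\sim\ln K$.

(i) If $M\geq\lambda M_*$, then $\Psi(\theta/M)\leq\lambda^{-1}\ln K$. By Lemma \ref{lem:moments} and Chebyshev's inequality, a given source is missed with probability tending to one.

(ii) Let $\lambda_1=\lambda^{1/3}$ and $M_1=\lfloor M_*/\lambda_1\rfloor$. Then $M_1\to\infty$, $\Psi(\theta/M_1)\geq\lambda_1\ln K$, and $M_1\geq\lambda_1M$ for large $K$. Let $\ba$ be a source column at sparsity $M_1$, and let $R=\{L_{M_1}(Y,\cdot)>\Lambda\}$. Then $\nu(R)\leq1/\Lambda$. By Lemma \ref{lem:moments}, $\mP(\ba\in R)\to1$.

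Apply Lemma \ref{lem:event} with $(\lambda_1,M,M_1)$ in place of $(\lambda,M_0,M)$, with $r=(1-1/\lambda_1)/2$ and $\delta=1/(M\ln K)$. Since $M=K^{o(1)}$, it gives
$$
\mP(\Omega,\ \ba\in R)\leq M\ln K\cdot\Lambda^{-r\zeta}\to0 .
$$
Hence $\mP(\Omega)\to0$, and (\ref{eq:Omega1}) shows that $\Pd(M)\to1$.

(iii) Choose $\lambda_1>1$ so close to one that $\lambda_2=\lambda/\lambda_1^2$ satisfies $1/\lambda_2\leq1/\lambda+\eta/2$. Let $M_0=\lceil\lambda_1M_*\rceil$. Then $M\geq\lambda_2M_0$ for large $K$, and $\Pd(M_0)\to0$ by (i). Theorem \ref{thm:universal}, with $\lambda_2$ and $\eta/2$ in place of $\lambda$ and $\eta$, completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AV} G. Arpino and R. Venkataramanan, Statistical-computational tradeoffs in mixed sparse linear regression, COLT 2023; arXiv:2303.02118.

\bibitem{FP} A. S. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. S. Wein and I. Zadik, The Franz--Parisi criterion and computational trade-offs in high dimensional statistics, NeurIPS 2022.

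\bibitem{BM} A. S. Bandeira and D. G. Mixon, Near-optimal phase retrieval of sparse vectors, Proc. SPIE 8858 (2013).

\bibitem{Bor} C. Borell, Positivity improving operators and hypercontractivity, Math. Z. 180 (1982).

\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, Communication lower bounds for statistical estimation problems via a distributed data processing inequality, STOC 2016.

\bibitem{CLM} T. T. Cai, X. Li and Z. Ma, Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow, Ann. Statist. 44 (2016).

\bibitem{CL} E. J. Cand\`es and X. Li, Solving quadratic equations via PhaseLift when there are about as many equations as unknowns, Found. Comput. Math. 14 (2014).

\bibitem{DJ} L. Demanet and V. Jugnon, Convex recovery from interferometric measurements, IEEE Trans. Comput. Imaging 3 (2017).

\bibitem{ER} P. Erd\H{o}s and A. R\'enyi, On the evolution of random graphs, Publ. Math. Inst. Hungar. Acad. Sci. 5 (1960).

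\bibitem{EGV} B. Even, C. Giraud and N. Verzelen, Computational lower bounds in latent models: clustering, sparse-clustering, biclustering, preprint (2025).

\bibitem{Fer} V. F\'eray, Weighted dependency graphs, Electron. J. Probab. 23 (2018).

\bibitem{GHPS} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan, A unified approach to memory-sample tradeoffs for detecting planted structures, arXiv:2603.00770.

\bibitem{GP} J. Garnier and G. Papanicolaou, \emph{Passive Imaging with Ambient Noise}, Cambridge University Press, 2016.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005).

\bibitem{JaL} S. Janson and M. J. Luczak, Susceptibility in subcritical random graphs, J. Math. Phys. 49 (2008).

\bibitem{JKW} J. Jin, Z. T. Ke and W. Wang, Phase transitions for high dimensional clustering and related problems, Ann. Statist. 45 (2017).

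\bibitem{JL} I. M. Johnstone and A. Y. Lu, On consistency and sparsity for principal components analysis in high dimensions, J. Amer. Statist. Assoc. 104 (2009).

\bibitem{KPKE} J. Kornprobst, A. Paulus, J. Knapp and T. F. Eibert, Phase retrieval for partially coherent observations, arXiv:2002.02939.

\bibitem{KW} J. Kuczy\'nski and H. Wo\'zniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, SIAM J. Matrix Anal. Appl. 13 (1992).

\bibitem{LV} X. Li and V. Voroninski, Sparse signal recovery from quadratic measurements via convex programming, SIAM J. Math. Anal. 45 (2013).

\bibitem{Liu} A. Liutkus et al., Imaging with nature: compressive imaging using a multiply scattering medium, Sci. Rep. 4 (2014).

\bibitem{NC} M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, The Noise Collector for sparse recovery in high dimensions, Proc. Natl. Acad. Sci. USA 117 (2020).

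\bibitem{MNPT} M. Moscoso, A. Novikov, G. Papanicolaou and C. Tsogka, Fast signal recovery from quadratic measurements, arXiv:2010.07012.

\bibitem{NW} A. Nagda and A. S. Wein, From weak to strong testing in Gaussian models, arXiv:2609.36050.

\bibitem{Nel} E. Nelson, The free Markoff field, J. Funct. Anal. 12 (1973).

\bibitem{Raz} A. A. Razborov, On the distributional complexity of disjointness, Theoret. Comput. Sci. 106 (1992).

\bibitem{SW} T. Schramm and A. S. Wein, Computational barriers to estimation from low-degree polynomials, Ann. Statist. 50 (2022).

\bibitem{SoW} Y. Sohn and A. S. Wein, Sharp phase transitions in estimation with low-degree polynomials, STOC 2025.

\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{WX} Y. Wang and Z. Xu, Phase retrieval for sparse signals, Appl. Comput. Harmon. Anal. 37 (2014).

\end{thebibliography}

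\end{document}
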